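\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{\bf All or Nothing: Sample Matching with Many Categorical or Normal Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Summary.}
Sample matching fills in the study variable of a probability sample by copying it from nearby donors in a non-probability sample. Existing asymptotic theory fixes the number $d$ of covariates and describes the curse of dimensionality as a slow rate. We let $d$ grow and find an abrupt failure. Suppose that both samples have size of order $n$, that their covariate distributions overlap, and that each donor may be used at most a fixed number of times. For nearly independent, non-uniform categorical covariates matched on a weighted count of disagreements, the threshold is reached when their entropy equals $\log n$. For normal covariates and the Mahalanobis distance, it is $d\log d=4\log n$. Below the threshold, optimal matching is consistent, given transportability, enough donors and, in the normal case, a Lipschitz regression function. Above it, greedy and optimal matching select, up to a vanishing fraction, the most typical members of the non-probability sample, whatever the target population. Matching can then leave the selection bias entirely unchanged, and can be inconsistent even when the donors are a simple random sample.

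\section{Introduction}

A non-probability sample can be used for population inference if a probability sample supplies the distribution of suitable covariates. Mass imputation does this by predicting the study variable for every unit of the probability sample. Its best known model-free form is the sample matching of \citet{rivers}, in which each unit receives the answers of a similar member of a web panel. A panel member normally enters the matched sample only once. The same procedure appears as pair matching in observational studies \citep{rubin80,rosenbaum89} and as hot deck imputation with a limit on donor use \citep{andridge}.

\citet{kim} developed the theory of mass imputation under a parametric mean model. They set sample matching aside because of the curse of dimensionality, and they argued that their own estimator has less bias than the unadjusted mean even when selection is non-ignorable. These two remarks suggest a question. With many covariates, does sample matching still remove a useful part of the bias?

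The available theory does not decide this. In fixed dimension, \citet{ai06} bounded the bias of nearest neighbour matching by a negative power of the sample size. Their analysis has been sharpened and extended by \citet{viel25} and \citet{viel26}, and carried over to data integration by \citet{yang} and the recent preprint \citet{nnmi}. For matching without replacement, \citet{ai12} obtained limit distributions with a large donor pool, and \citet{savje} proved inconsistency when donors are in short supply in part of the covariate space. For ellipsoidal covariates, \citet{rt92} showed that affinely invariant matching removes the same percentage of bias from every linear outcome. For the Mahalanobis distance, that percentage has been studied mainly by simulation \citep{rubin80}, and \citet{gu} reported poor balance with twenty covariates.

We show that matching with limited donor use has a sharp threshold, in two models: nearly independent, non-uniform categorical covariates, and normal covariates with arbitrary correlations. Below the threshold, optimal matching is consistent under the usual conditions. Above it, almost all of the matched sample can be written down without looking at the probability sample. The percentage of bias removed then tends to zero for every bounded single-index outcome in the normal model. This happens even when selection is ignorable, overlap is strict, and donors outnumber recipients everywhere, so it is different from the failure found by \citet{savje}. It holds for greedy matching in any order, for optimal matching, and for any other rule that does not pass over a closer donor who remains available.

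It is known that central points are the nearest neighbours of unusually many points in high dimensions. This is called hubness \citep{hubs}, and a related effect occurs in lossy source coding \citep{dembo}. Our contribution is to prove that, under a donor limit, centrality overrides the information in the probability sample, and to locate the dimension at which it does so. The proofs borrow the container argument of \citet{kw}, the coupling method of \citet{marton} and the rearrangement inequality of \citet{bt}.

Sections \ref{s2} and \ref{s3} describe the data and the estimator. Section \ref{s4} states the two threshold theorems, Section \ref{s5} gives their consequences for selection bias, and Section \ref{s6} discusses limitations. All proofs are in Section \ref{s7}.

\section{Problem Setup}\label{s2}

Let $A$ be a self-weighting probability sample of size $n$ in which a vector $\bX$ of $d$ covariates is observed. Let $B$ be a non-probability sample of size $n_B$ in which $\bX$ and a study variable $Y\in[0,1]$ are observed. Units of $A$ are \emph{recipients} and units of $B$ are \emph{donors}.

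We use a superpopulation model. The covariates in $A$ are independent draws from the population law $P$. The pairs $(\bx_j,y_j)$ in $B$ are independent and identically distributed, independent of $A$, with covariate law $Q$ and regression function $m(\bx)$. The target is the population mean $\theta$ of $Y$. \emph{Transportability} means that $m$ is also the population regression function, so that $\theta=E_P\,m(\bX)$.

Limits are taken as $n\to\infty$, and $d$, $P$, $Q$ and $m$ may depend on $n$. The constant $c_0\in(0,1)$ is fixed. Unless stated otherwise,
\begin{equation}\label{ratio}
c_0\le \kappa:=n_B/n\le 1/c_0 .
\end{equation}
We study two models for the covariates and the matching distance $\Delta$.

\medskip\noindent\textbf{Model C (categorical).}
Let $\mu=\mu_1\times\cdots\times\mu_d$, where each $\mu_l$ has at least two categories, each of probability at least $c_0$. Both $P$ and $Q$ have densities with respect to $\mu$ whose $L^2(\mu)$ norms are at most $1/c_0$. The distance is
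\[
\Delta(\bx,\bx')=\sum_{l=1}^d\omega_l\,1(x_l\ne x_l'),\qquad c_0\le\omega_l\le1 .
\]

\noindent\textbf{Model N (normal).}
The law $Q$ is normal with nonsingular covariance matrix $\Sigma$, the density $dP/dQ$ has $L^2(Q)$ norm at most $1/c_0$, and $\Delta(\bx,\bx')=(\bx-\bx')^{\top}\Sigma^{-1}(\bx-\bx')$. After an affine transformation, $Q=N(0,I_d)$ and $\Delta(\bx,\bx')=|\bx-\bx'|^2$.

\medskip
The bounds on the densities are overlap conditions. Model C includes a population with independent covariates and any participation probability that is bounded by a constant times its mean. That probability may depend on $Y$. Model N includes two normal laws with a common covariance matrix whose means are a bounded Mahalanobis distance apart.

\section{The Sample Matching Estimator}\label{s3}

Fix a donor limit $k\in\{1,2,\ldots,\infty\}$ with $n\le kn_B$. A \emph{matching} assigns a donor $j(i)$ to each recipient $i$ and uses no donor more than $k$ times. A donor used fewer than $k$ times is \emph{available}. The matching is \emph{non-wasteful} if
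\begin{equation}\label{nw}
\Delta(\bx_i,\bx_{j(i)})\le\Delta(\bx_i,\bx_j)\quad\text{for every recipient $i$ and every available donor $j$.}
\end{equation}
Greedy matching satisfies (\ref{nw}), because a donor who is available at the end was available at every step. So does \emph{optimal matching}, which minimizes $\sum_i\Delta(\bx_i,\bx_{j(i)})$. The case $k=1$ is matching without replacement, and $k=\infty$ is nearest neighbour imputation.

The sample matching estimator is
\[
\hat\theta_M=\frac1n\sum_{i\in A}y_{j(i)},
\]
where the matching is computed from the covariates and possibly from independent random numbers. We compare it with the unadjusted mean $\bar y_B$. For the consistency results we assume that $k$ is finite and that donors are nowhere in short supply:
\begin{equation}\label{supply}
n\,\frac{dP}{dQ}\le(1-c_0)\,k\,n_B .
\end{equation}

The failure that we shall establish is the following.

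\begin{definition}\label{def}
Let $\psi$ be a function of the covariates. Rank the donors by decreasing $\psi(\bx_j)$, breaking ties by label. Matching \emph{collapses onto $\psi$} if, for every $\eps>0$ and with probability tending to one, every non-wasteful matching gives all but $\eps n$ recipients a donor of rank at most $(1/k+\eps)n$.
\end{definition}

For finite $k$, collapse nearly determines the matched sample. On the event in the definition, at most $(k+1)\eps n+k$ recipients have a donor outside the first $\lfloor n/k\rfloor$. The unused capacity of those first donors is at most the same number. Hence, if $\bar y_\psi$ is their mean response,
\begin{equation}\label{top}
\hat\theta_M=\bar y_\psi+o_p(1),
\end{equation}
uniformly over all study variables with values in $[0,1]$.

\section{Main Theory}\label{s4}

\subsection{Categorical covariates}

Let $H=-\sum_l\sum_z\mu_l(z)\log\mu_l(z)$ be the entropy of $\mu$. We first construct the score $\psi$. For $t\ge0$, rake the square table $\exp\{t\omega_l1(z=z')\}$ so that both of its margins equal $\mu_l$. The result is
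\begin{equation}\label{pi}
\pi_l(z,z')=\mu_l(z)\mu_l(z')e^{\iota_l(z,z')},\qquad
\iota_l(z,z')=t\omega_l1(z=z')-\psi_l(z)-\psi_l(z').
\end{equation}
Explicitly, with $s_l=e^{t\omega_l}-1$,
\begin{equation}\label{psi}
e^{\psi_l(z)}=\tfrac12\Big[V_l+\{V_l^2+4s_l\mu_l(z)\}^{1/2}\Big],
\end{equation}
where $V_l$ is the unique positive solution of $V_l=\sum_z\mu_l(z)e^{-\psi_l(z)}$.

When $H>\log n$, take the smallest $t$ at which the mutual informations of the tables $\pi_l$ add up to $\log n$, and put $\psi(\bx)=\sum_l\psi_l(x_l)$. Since $\psi_l(z)$ increases with $\mu_l(z)$, the score is large for a donor who belongs to many common categories. It depends only on $\mu$, the weights $\omega_l$ and $n$.

\begin{theorem}\label{t1}
Assume Model C and (\ref{ratio}), and fix $\eps_0>0$.

(a) Suppose that $H\le(1-\eps_0)\log n$, that $k<\infty$ and that (\ref{supply}) holds. Then every non-wasteful matching matches all but $o_p(n)$ recipients exactly. Under transportability, $\hat\theta_M-\theta=o_p(1)$.

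(b) Suppose that $H\ge(1+\eps_0)\log n$ and that
\begin{equation}\label{skew}
\frac1d\sum_{l=1}^d\Big\{\max_z\mu_l(z)-\min_z\mu_l(z)\Big\}^2\ge c_0 .
\end{equation}
Then, for any $k\le\infty$, matching collapses onto $\psi$.
\end{theorem}

Part (a) is what one would expect, since exact matches are plentiful when $H<\log n$. The substance is in part (b): with a finite donor limit, no range of $H/\log n$ above one gives a partial correction towards the target population. There is no upper bound on $d$. Some condition like (\ref{skew}) is needed, because $\psi$ is constant when all the margins are uniform.

To see the mechanism, note that a donor's score enters its chance of being close to a recipient through a factor $e^{\psi}$. Under overlap, resemblance to the target population contributes a factor of order one. The standard deviation of $\psi$ is at least of order $(\log n)^{1/2}$, so the first factor dominates. The difficulty in the proof is that the set of available donors depends on the whole sample and on the algorithm. We therefore treat all possible sets at once.

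\subsection{Normal covariates}

Continuous covariates have no exact matches, and the threshold takes a different form.

\begin{theorem}\label{t2}
Assume Model N and (\ref{ratio}), and fix $\eps_0\in(0,1)$.

(a) Suppose that $k<\infty$, that (\ref{supply}) and transportability hold, and that $m$ has a bounded Lipschitz constant in the standardized coordinates. If $d\log d\le(4-\eps_0)\log n$, then $\hat\theta_M-\theta=o_p(1)$ for optimal matching. If $d\log d\le(2-\eps_0)\log n$, this holds for every non-wasteful matching.

(b) If $d\log d\ge(4+\eps_0)\log n$, then, for any $k\le\infty$, matching collapses onto $\psi(\bx)=-|\bx|$. More generally, collapse holds without the upper bound in (\ref{ratio}) whenever
\begin{equation}\label{pool}
\log(e+\kappa)=o\big(\min\{d\,n^{-4/d},\ \log n\}\big).
\end{equation}
\end{theorem}

The critical dimension is thus asymptotic to $4\log n/\log\log n$. Beyond it, matching without replacement selects essentially the $n$ donors closest to the centre of the donor distribution. A somewhat larger panel does not help: when $d$ is at least of order $\log n$, condition (\ref{pool}) allows any $n_B=n^{1+o(1)}$.

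\section{Consequences for Selection Bias}\label{s5}

\begin{corollary}\label{cor}
Consider any non-wasteful matching.

(i) Let $k<\infty$. Assume either the conditions of Theorem \ref{t1}(b), with $Q=\mu$ and $m$ depending on a bounded number of covariates, or those of Theorem \ref{t2}(b), with $m$ depending on one linear combination of the covariates. Then $\hat\theta_M-\bar y_B=o_p(1)$.

(ii) Assume the conditions of Theorem \ref{t1}(b), transportability, $P=Q=\mu$, and $n/(kn_B)\to\lambda\in[0,1)$. There is a main-effects logistic regression $m$ for which $\theta\to1/2$ and $\bar y_B\to1/2$, but
\[
\hat\theta_M\to E\{(1+e^{-Z})^{-1}\mid Z>z_\lambda\}>1/2
\]
in probability. Here $Z$ is standard normal, $z_\lambda$ is its upper $\lambda$ quantile, and the limit is $1$ when $\lambda=0$.
\end{corollary}

For an example of (i), suppose that the covariates are independent and that the two laws differ only in one binary covariate. Let its frequency be $51\%$ in the panel and $25\%$ in the population, which are the figures for volunteering in \citet{kim}. Above the threshold, its frequency in the matched sample tends to $51\%$, although it is one of the matching variables. In (ii) there is no selection bias at all, and matching creates it.

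Part (ii) includes nearest neighbour imputation, but part (i) does not. With unlimited reuse the donors are again very central, yet their multiplicities carry information about $P$.

\begin{proposition}\label{prop}
Assume Model N with $k=\infty$ and $(\log n_B)/d\to\rho\in(0,\infty)$. Let $\alpha\in(0,1)$ solve $\alpha e^{\alpha(1-\alpha)}=e^{-2\rho}$. Then, uniformly over unit vectors $\beta$,
\[
E(\beta^\top\bx_{j(i)})-E_P(\beta^\top\bX)=\alpha\{E_Q(\beta^\top\bX)-E_P(\beta^\top\bX)\}+o(1).
\]
\end{proposition}

In this regime unlimited reuse removes the fraction $1-\alpha$ of the expected imbalance in every direction. Under any fixed donor limit, Corollary \ref{cor}(i) shows that the distribution in each given direction is asymptotically left unchanged.

\section{Concluding Remarks}\label{s6}

In the two models studied here, adding matching variables eventually undoes the adjustment for those already present. This supports the preference of \citet{kim} for model-based mass imputation, and the use of propensity score calipers \citep{rr85}. Our theorems do not apply to calipers, or to weighting carried out after matching.

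The thresholds are of a realistic size. From the margins published by \citet{kim}, the marginal entropies of the covariates in their web sample add up to about $8.6$ for the items shared with one reference survey and $9.7$ for the other. The logarithm of the web sample size is $9.1$. This comparison is only indicative, because those covariates are dependent and our results are asymptotic. Convergence may be slow, and we have not studied finite samples numerically.

Several cases are not settled. Model C excludes strong dependence among many covariates. Model N uses the true covariance matrix in the distance. Unequal survey weights are not treated. Finally, when $d\log d/\log n$ lies between $2$ and $4$ in Model N, we prove consistency for optimal matching only.

\section{Supplementary Material: Proofs}\label{s7}

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on fixed parameters but not on $n$. Inequalities are asserted for large $n$, and we pass to subsequences when distinguishing cases.

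\subsection{Consistency in low dimension}

Under transportability,
\begin{equation}\label{dec}
\hat\theta_M-\theta=\frac1n\sum_{i}\{m(\bx_{j(i)})-m(\bx_i)\}+o_p(1)\qquad(k<\infty).
\end{equation}
Indeed, given the covariates and the matching, $n^{-1}\sum_i\{y_{j(i)}-m(\bx_{j(i)})\}$ has mean zero and variance at most $k/n$. Also $n^{-1}\sum_im(\bx_i)-\theta=o_p(1)$.

Let $\mathrm{dist}$ be the discrete metric $1(\bx\ne\bx')$ in Model C and the Euclidean metric in Model N. In both cases (\ref{nw}) implies the same inequality for $\mathrm{dist}$.

\begin{lemma}\label{l1}
Assume (\ref{ratio}), (\ref{supply}) and $k<\infty$. Suppose that $K=o(n)$ disjoint cells of diameter at most $h$ cover a set of $P$-probability $1-o(1)$. Then there is a variable $E_n=o_p(n)$ such that, for every integer $q\ge0$ and every non-wasteful matching, at most $(1-c_0)^qn+E_n/c_0$ recipients are farther than $2^qh$ from their donors.
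\end{lemma}

\begin{proof}
Put $\Gamma=(1-c_0)k$. Let $a_v$ and $b_v$ count the recipients and donors in cell $v$. Let $E_n$ be $\sum_v(a_v-\Gamma b_v)_+$ plus the number of recipients outside the cells. By (\ref{supply}), $Ea_v\le\Gamma Eb_v$. Bounding each term by standard deviations gives
\[
E(E_n)\le(nK)^{1/2}+\Gamma(n_BK)^{1/2}+o(n)=o(n).
\]

Let $\varphi(\bx)$ be the distance from $\bx$ to the available donors, which exist by (\ref{supply}). Let $R(s)$ and $N(s)$ count the recipients and the donors with $\varphi>s$. If a cell contains a recipient with $\varphi>s+h$, all its donors have $\varphi>s$. Hence $R(s+h)\le\Gamma N(s)+E_n$.

A donor with $\varphi>2s\ge0$ has $k$ recipients. By (\ref{nw}) and the triangle inequality, $\varphi(\bx_{j(i)})\le2\varphi(\bx_i)$, so each of them has $\varphi>s$. Hence $kN(2s)\le R(s)$, and
\[
R(2s+h)\le(1-c_0)R(s)+E_n .
\]
Iterate $q$ times from $s=0$, and use $\mathrm{dist}(\bx_i,\bx_{j(i)})\le\varphi(\bx_i)$.
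\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}(a)]
Take as cells the single points with $\mu(\bx)\ge n^{-1+\eps_0/2}$. There are $o(n)$ of them. Under $\mu$, the variable $-\log\mu(\bX)$ has mean $H$ and variance at most $Cd\le CH\le C\log n$. By Chebyshev's inequality the cells have $\mu$-probability $1-o(1)$, and hence $P$-probability $1-o(1)$. Apply Lemma \ref{l1} with $h=0$ and $q\to\infty$, and then (\ref{dec}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}(a) when $d\log d\le(2-\eps_0)\log n$]
Here $d=o(\log n)$, so we can choose $M\to\infty$ with $(5M^3)^d=n^{o(1)}$. The ball of radius $M\sqrt d$ has $P$-probability $1-o(1)$. It can be partitioned into at most $(5M^3\sqrt d)^d=o(n)$ cells of diameter at most $M^{-2}$. Apply Lemma \ref{l1} with $q=\lfloor\log_2M\rfloor$, and then (\ref{dec}).
\end{proof}

\subsection{A criterion for collapse}

Fix $\eps>0$. We may suppose that $(1/k+\eps)n<n_B$, since otherwise Definition \ref{def} asks for nothing. Put $a=1/k+\eps/3$ and $b=1/k+2\eps/3$, and note that $b/\kappa$ is bounded away from one.

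\begin{lemma}\label{l2}
Let $C_a\subset C_b$ be sets of the form $\{\psi\ge\text{constant}\}$ with $\kappa Q(C_a)\to a$ and $\kappa Q(C_b)\to b$. Write $Q_a=Q(\cdot\mid C_a)$. Let $G$ be a set of pairs $(\bx,\bx')$ with $\bx'\in C_a$, and write $G(\bx)$ for its sections. Suppose that
\begin{itemize}
\item[(i)] for every $\delta>0$,
\[
n\inf\big\{(P\times Q_a)(G\cap(D\times U)):\ P(D)\ge\delta,\ Q_a(U)\ge\delta\big\}\to\infty;
\]
\item[(ii)] the set of pairs $(\bx,\bx'')$ such that $\bx''\notin C_b$ and $\Delta(\bx,\bx'')\le\Delta(\bx,\bx')$ for some $\bx'\in G(\bx)$ has $(P\times Q)$-probability $o(1/n_B)$.
\end{itemize}
Then the event in Definition \ref{def} has probability tending to one.
\end{lemma}

\begin{proof}
Call $(i,j)$ an edge if $(\bx_i,\bx_j)\in G$. Fix $\zeta\in(0,1)$. We claim that, with probability tending to one, there is an edge between every set $I$ of at least $\zeta n$ recipients and every set $J$ of at least $\zeta n$ donors in $C_a$. The argument adapts that of \citet{kw}.

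Put $\delta=\zeta/(4+8a)$. By (i), there is $L\to\infty$ such that the infimum in (i) exceeds $L/n$. For $F\subset A$ define
\[
U_F=C_a\setminus\bigcup_{i\in F}G(\bx_i),\qquad
D_F=\{\bx:\ Q_a(G(\bx)\cap U_F)\le L/n\}.
\]
Then $(P\times Q_a)(G\cap(D_F\times U_F))\le L/n$. Therefore $P(D_F)<\delta$ or $Q_a(U_F)<\delta$.

Suppose that there is no edge between $I$ and $J$. Start with $F$ empty. As long as some $i\in I$ has $\bx_i\notin D_F$, add it to $F$. Each addition lowers $Q_a(U_F)$ by more than $L/n$, so we stop with $|F|\le n/L$. At that point $D_F$ contains at least $\zeta n/2$ recipients outside $F$, and $U_F$ contains all the donors in $J$.

Now fix an index set $F$ and condition on its covariates. The two counts just mentioned are binomial, and at least one has mean at most $\zeta n/4$. The probability that both reach $\zeta n/2$ is at most $e^{-\zeta n/12}$. There are $e^{o(n)}$ index sets of size at most $n/L$, and a union bound proves the claim.

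The set $C_a$ contains $\{a+o_p(1)\}n$ donors, and at most $n/k$ donors are unavailable. So every matching leaves at least $\eps n/4$ available donors in $C_a$. By the claim with $\zeta=\min(\eps/4,1/2)$, all but $\eps n/4$ recipients have an edge to one of them. If such a recipient is matched outside $C_b$, then (\ref{nw}) shows that it forms a pair of the kind in (ii) with its donor. The expected number of recipients belonging to any such pair is $o(n)$. Finally, the donors in $C_b$ are the first $\{b+o_p(1)\}n$ in the ranking.
\end{proof}

\subsection{Proof of Theorem \ref{t1}(b)}

\noindent\emph{Step 1: the raked tables.}
The right side of the equation for $V_l$ is positive and decreasing in $V_l$. The solution is therefore unique and continuous in $t$. With $v_z=\mu_l(z)e^{-\psi_l(z)}$, equation (\ref{psi}) says that $e^{\psi_l(z)}=V_l+s_lv_z$. This verifies the margins of (\ref{pi}). The total mass is $V_l^2+s_l\sum_zv_z^2=1$, so $(1+s_l)^{-1/2}\le V_l\le1$. Hence $-t\omega_l/2\le\psi_l\le t\omega_l$ and $|\iota_l|\le2t$.

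Each covariate has at most $1/c_0$ categories, so the off-diagonal mass of $\pi_l$ is at most $V_l^2\le1/(c_0s_l)$. The mutual information of $\pi_l$ thus tends to the entropy of $\mu_l$ as $t\to\infty$, uniformly in $l$. It vanishes at $t=0$, and the entropies are bounded below. Since $H\ge(1+\eps_0)\log n$, the chosen $t$ exists and is at most a constant $T$. In particular, all entries of $\pi_l$ are at least $c$.

Each mutual information is at most $(e^{2t}-1)^2\le Ct^2$, so
\[
\sigma:=t\sqrt d\ge c(\log n)^{1/2}\to\infty .
\]
Write $\pi=\prod_l\pi_l$ and $\iota=\sum_l\iota_l$. Then $d\pi=e^{\iota}\,d(\mu\times\mu)$ and $E_\pi\iota=\log n$.

\medskip\noindent\emph{Step 2: large rectangles have large probability.}
We show that
\begin{equation}\label{rev}
\pi(D\times U)\ge\{\mu(D)\mu(U)\}^{C}.
\end{equation}
This is a form of reverse hypercontractivity \citep{mos}. We include a short proof by the method of \citet{marton}.

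Let $\nu,\nu'$ be laws on the categories of covariate $l$, and put $e_0=\|\nu-\mu_l\|_1+\|\nu'-\mu_l\|_1$. If $e_0\le\min\pi_l$, couple them by $\pi_l+(\nu-\mu_l)\times\mu_l+\mu_l\times(\nu'-\mu_l)$. Otherwise couple them independently. In both cases the Kullback--Leibler divergence of the coupling from $\pi_l$ is at most $Ce_0^2$. By Pinsker's inequality, this is at most $C\{\KL(\nu\|\mu_l)+\KL(\nu'\|\mu_l)\}$.

Apply this construction successively to the conditional laws of the coordinates under $\mu(\cdot\mid D)$ and $\mu(\cdot\mid U)$. By the chain rule, the result is a law on $D\times U$ whose divergence from $\pi$ is at most $-C\log\{\mu(D)\mu(U)\}$. Every law on $D\times U$ has divergence at least $-\log\pi(D\times U)$. This proves (\ref{rev}).

\medskip\noindent\emph{Step 3: a central limit theorem on every large rectangle.}
Project $\iota_l$ in $L^2(\pi_l)$ onto sums of a function of $z$ and a function of $z'$. By symmetry,
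\[
\iota_l(z,z')=E\iota_l+f_l(z)+f_l(z')+g_l(z,z'),
\]
where $f_l$ has mean zero and $g_l$ has conditional mean zero given either argument. Since $\|g_l\|_2\le2t$ and $\pi_l\ge c$, we have $|g_l|\le Ct$. Setting $z=z'$ then gives $|f_l|\le Ct$. For $z\ne z'$,
\[
g_l(z,z)+g_l(z',z')-g_l(z,z')-g_l(z',z)=2t\omega_l,
\]
so $Eg_l^2\ge ct^2$. Put $f=\sum_lf_l$, $\tau^2=\sum_lEg_l^2$ and $Z_n=\tau^{-1}\sum_lg_l$. Then $c\sigma\le\tau\le C\sigma$ and
\begin{equation}\label{iota}
\iota(\bx,\bx')-\log n=f(\bx)+f(\bx')+\tau Z_n .
\end{equation}
We claim that, for every real $v$,
\begin{equation}\label{clt}
\sup_{D,U}\big|E_\pi(1_{D\times U}\,e^{\mathrm{i}vZ_n})-e^{-v^2/2}\pi(D\times U)\big|\to0 .
\end{equation}

Consider the product $\Pi=\prod_l(1+\mathrm{i}vg_l/\tau)$, a device used by \citet{mcleish}. As $|g_l|/\tau\le Cd^{-1/2}$, it is bounded and
\[
\log\Pi=\mathrm{i}vZ_n+\frac{v^2}{2\tau^2}\sum_lg_l^2+O(d^{-1/2}).
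\]
Also $\tau^{-2}\sum_lg_l^2\to1$ in probability. Thus $E_\pi|\Pi-e^{\mathrm{i}vZ_n+v^2/2}|\to0$, and it suffices to compare $E_\pi(1_{D\times U}\Pi)$ with $\pi(D\times U)$.

On $L^2(\mu_l)$ define $T_l\varphi(z)=E\{\varphi(z')\mid z\}$ and $S_l\varphi(z)=E\{g_l(z,z')\varphi(z')\mid z\}$, with expectations under $\pi_l$. The two quantities to be compared are
\[
\Big\langle1_D,\bigotimes_l(T_l+\mathrm{i}vS_l/\tau)1_U\Big\rangle
\quad\text{and}\quad
\Big\langle1_D,\bigotimes_lT_l\,1_U\Big\rangle .
\]
The operator $T_l$ fixes constants, $S_l$ annihilates them, and both preserve the functions of mean zero. On those functions, $\|T_l\|\le\varrho_0:=1-e^{-2T}$, because $\pi_l\ge e^{-2T}\mu_l\times\mu_l$. Moreover $\|vS_l/\tau\|\le\delta_n:=C|v|d^{-1/2}$.

The space $L^2(\mu)$ is the orthogonal sum, over $J\subset\{1,\ldots,d\}$, of the spaces of functions that depend only on the coordinates in $J$ and have mean zero in each of them. Both tensor products preserve these spaces. By telescoping, their difference has norm at most $|J|\delta_n(\varrho_0+\delta_n)^{|J|-1}\le C\delta_n$ on each one. This proves (\ref{clt}).

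\medskip\noindent\emph{Step 4: a lower bound under $\mu\times\mu$.}
Fix $\eta,\delta>0$. We claim that, whenever $\mu(D)\ge\delta$ and $\mu(U)\ge\delta$,
\begin{equation}\label{super}
(\mu\times\mu)\big(\{\iota\ge\log n-\eta\sigma\}\cap(D\times U)\big)\ge c\,e^{\eta\sigma/2}/n .
\end{equation}

The function $f$ has mean zero and variance at most $C\sigma^2$. By Chebyshev's inequality and the pigeonhole principle, there are subsets $D'\subset D$ and $U'\subset U$, each of $\mu$-measure at least $c$, on each of which $f$ stays in a subinterval of $[-C\sigma,C\sigma]$ of length $\eta\sigma/8$. By (\ref{rev}), $\pi(D'\times U')\ge c$. By (\ref{clt}), along any sequence of such sets the conditional law of $Z_n$ given $D'\times U'$ tends to $N(0,1)$.

By (\ref{iota}), on $D'\times U'$ the inequalities $-\eta\sigma\le\iota-\log n\le-\eta\sigma/2$ hold as soon as $Z_n$ lies in a certain subinterval of $[-C,C]$ of length at least $c$. Hence they hold on a subset of $D\times U$ of $\pi$-probability at least $c$. On that subset $e^{-\iota}\ge e^{\eta\sigma/2}/n$, which gives (\ref{super}).

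\medskip\noindent\emph{Step 5: application of Lemma \ref{l2}.}
By (\ref{psi}) and Step 1, $|\psi_l(z)-\psi_l(z')|\ge ct|\mu_l(z)-\mu_l(z')|$. So (\ref{skew}) gives $\mathrm{Var}_\mu\psi\ge c\sigma^2$. The Berry--Esseen and Cauchy--Schwarz inequalities yield
\begin{equation}\label{anti}
\sup_yQ(|\psi-y|\le\eta\sigma)\le C(\eta+d^{-1/2})^{1/2}\qquad(\eta\ge0),
\end{equation}
with $C$ free of $\eta$. We can therefore choose $C_a=\{\psi\ge y_a\}$ and $C_b=\{\psi\ge y_b\}$ as in Lemma \ref{l2}, and $y_a-y_b\ge2\eta\sigma$ for a small fixed $\eta>0$. Let
\[
G=\{(\bx,\bx'):\ \bx'\in C_a,\ \iota(\bx,\bx')\ge\log n-\eta\sigma\}.
\]

For (i), suppose that $P(D)\ge\delta$ and $Q_a(U)\ge\delta$, where we may take $U\subset C_a$. Discard the points of $D$ where $dP/d\mu$ is below a small constant, and the points of $U$ where $dQ/d\mu$ is. At least half of each probability remains. By the $L^2$ bounds, the remaining sets have $\mu$-measure at least $c$. Now (\ref{super}) gives (i).

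For (ii), note that $\iota(\bx,\bx')+\psi(\bx')=t\sum_l\omega_l-\psi(\bx)-t\Delta(\bx,\bx')$. A pair of the kind in (ii) thus satisfies
\[
\iota(\bx,\bx'')\ge\iota(\bx,\bx')+\psi(\bx')-\psi(\bx'')\ge\log n+\eta\sigma .
\]
Both margins of $\pi$ are $\mu$, so $\int e^{\iota}\,d(P\times Q)\le c_0^{-2}$ by the Cauchy--Schwarz inequality. By Markov's inequality, these pairs have probability at most $c_0^{-2}e^{-\eta\sigma}/n=o(1/n_B)$. \hfill$\square$

\subsection{Proof of Theorem \ref{t2}(b)}

If $d\log d\ge(4+\eps_0)\log n$, then $dn^{-4/d}\ge d^{\eps_0/(4+\eps_0)}\to\infty$. It is therefore enough to assume (\ref{pool}). Put $\ell=\log(e+\kappa)$.

\medskip\noindent\emph{Step 1: spherical caps.}
Let $\xi$ be uniform on the unit sphere of $\mathbb R^d$, and put $W(\varrho)=\Pr(\xi_1\ge\varrho)$. The density of $\xi_1$ is $A_d(1-\varrho^2)^{(d-3)/2}$, where $A_d$ is of order $\sqrt d$. Comparison with the integral of $s(1-s^2)^{(d-3)/2}$ over $[\varrho,1]$ gives, for $0<\varrho<1$,
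\begin{equation}\label{cap}
-\frac{W'(\varrho)}{W(\varrho)}\ge\frac{(d-1)\varrho}{1-\varrho^2},\qquad
\frac{c}{\sqrt d}(1-\varrho^2)^{(d-1)/2}\le W(\varrho)\le(1-\varrho^2)^{(d-1)/2}.
\end{equation}
The last inequality follows by integrating the first.

Define $\gamma$ by $W(\gamma)=1/n$, and put $\Lambda=\gamma(1-\gamma)\sqrt d$. We claim that
\begin{equation}\label{Lam}
\sqrt\ell=o(\Lambda).
\end{equation}
By (\ref{cap}), $1-\gamma^2\ge n^{-2/(d-1)}$. Since $n^{-2/d}\ge d^{-1/2}$ under (\ref{pool}), this gives $1-\gamma\ge cn^{-2/d}$. If $\gamma\ge1/2$, it follows that $\Lambda^2\ge cdn^{-4/d}$. If $\gamma<1/2$, integrating the density over $[\gamma,\gamma+d^{-1/2}]$ gives $1/n\ge c\exp(-C\gamma^2d)$, so $\Lambda^2\ge c\log n$. In both cases (\ref{Lam}) follows from (\ref{pool}).

\medskip\noindent\emph{Step 2: radii.}
Let $F$ be the distribution function of $|\bX|$ under $Q$. Let $C_a$ and $C_b$ be the centred balls with radii $s_a$ and $s_b$, where $F(s_a)=a/\kappa$ and $F(s_b)=b/\kappa$. By Gaussian concentration, both radii are $\sqrt d+O(\sqrt\ell)$.

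The derivative of $\log F'(s)$ is $(d-1)/s-s$. It is decreasing, and it is $O(\sqrt\ell)$ on $[s_a-1,s_b]$. Integrating $F'$ over $[s-\ell^{-1/2},s]$ shows that $F'(s)\le C\sqrt\ell\,F(s)$ on $[s_a,s_b]$. Therefore
\begin{equation}\label{rad}
s_b-s_a\ge c/\sqrt\ell,\qquad
\kappa F'(s)\le C\sqrt\ell\,\exp\{C\sqrt\ell\,(s-s_b)\}\quad(s\ge s_b).
\end{equation}

Choose $M\to\infty$ with $M\sqrt\ell=o(\Lambda)$, and put $h=M/(\gamma d)$. Then $h\ge M/d$ and $h=o(\gamma)$. Let $G$ consist of the pairs with
\[
\big||\bx|-\sqrt d\big|\le M,\qquad \sqrt d-M\sqrt\ell\le|\bx'|\le s_a,\qquad \cos(\bx,\bx')\ge\gamma-h .
\]
By Gaussian concentration and overlap, the first two restrictions have probability $1-o(1)$ under $P$ and $Q_a$ respectively.

\medskip\noindent\emph{Step 3: condition (i).}
As in the categorical case, we may replace $P$ by $Q$ at the cost of constants. Under both $Q$ and $Q_a$ the direction is uniform and independent of the radius. With probability at least $c$, the two radii satisfy the restrictions in $G$ and the corresponding spherical sections of $D$ and $U$ both have measure at least $c$. So it suffices to bound
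\begin{equation}\label{sph}
\Pr(\xi\in D_0,\ \xi'\in U_0,\ \xi^\top\xi'\ge\gamma-h)
\end{equation}
from below, for independent uniform $\xi,\xi'$ and sets $D_0,U_0$ of measure at least $c$.

The rearrangement theorem of \citet{bt} states that, for a bounded nondecreasing function $\varphi$ and sets of given measures, $E\{1_{D_0}(\xi)1_{U_0}(\xi')\varphi(\xi^\top\xi')\}$ is largest for two caps with the same centre. Apply it to $D_0$ and the complement of $U_0$. It follows that (\ref{sph}) is smallest for two caps with opposite centres.

For a large constant $z$, these caps contain the bands on which $\sqrt d\,\xi_1$ and $-\sqrt d\,\xi_1'$ lie in $[z,z+1]$. Both bands have measure at least $c$. Let $\tilde\xi,\tilde\xi'$ be the normalized vectors of the other coordinates. They are uniform in dimension $d-1$ and independent of $(\xi_1,\xi_1')$. On the bands,
\[
\xi^\top\xi'\ge\tilde\xi^\top\tilde\xi'-2(z+1)^2/d\ge\tilde\xi^\top\tilde\xi'-h/2 .
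\]
For positive arguments $W$ increases when the dimension is lowered, as one sees by writing $\xi$ as a normalized Gaussian vector. Hence (\ref{sph}) is at least $cW(\gamma-h/2)$. By the first inequality in (\ref{cap}), this is at least $ce^{M/5}/n$, which proves (i).

\medskip\noindent\emph{Step 4: condition (ii).}
Fix $\bx$ with $||\bx|-\sqrt d|\le M$. A point with radius $s$ and cosine $\varrho$ is at squared distance $g(s,\varrho)=|\bx|^2+s^2-2|\bx|s\varrho$ from $\bx$. For $s\ge\sqrt d-M\sqrt\ell$ we have $s-\gamma|\bx|\ge(1-\gamma)\sqrt d/2$. Thus every $\bx'\in G(\bx)$ satisfies
\[
\Delta(\bx,\bx')\le g(s_a,\gamma-h)\le g(s_a,\gamma)+3M/\gamma\le g(s_b,\gamma).
\]
The last step uses $g(s_b,\gamma)-g(s_a,\gamma)\ge(s_b-s_a)(1-\gamma)\sqrt d\ge c\Lambda/(\gamma\sqrt\ell)$.

Suppose now that $s>s_b$ and $g(s,\varrho)\le g(s_b,\gamma)$. Then
\[
2|\bx|s(\varrho-\gamma)\ge(s-s_b)(s+s_b-2\gamma|\bx|)\ge(s-s_b)\,s\,(1-\gamma)/3 ,
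\]
so $\varrho\ge\gamma+(s-s_b)(1-\gamma)/(7\sqrt d)$. By (\ref{cap}), given the radius $s$ this has probability at most $n^{-1}\exp\{-\Lambda(s-s_b)/8\}$. By (\ref{rad}), $n_B$ times the probability in (ii) is at most
\[
\int_0^\infty C\sqrt\ell\,\exp\{(C\sqrt\ell-\Lambda/8)y\}\,dy .
\]
This tends to zero by (\ref{Lam}), and Lemma \ref{l2} applies. \hfill$\square$

\subsection{Proof of Theorem \ref{t2}(a) for optimal matching}

It remains to treat $\log n\le d\log d\le(4-\eps_0)\log n$. Matched pairs need not be close in this range. We show instead that they are almost as close as nearest neighbours, and that a Lipschitz function varies little over such pairs.

Define $\gamma$ as above and put $u=1-\gamma$. By (\ref{cap}) there is a constant $\nu\in(0,1/4)$ with $d^{-3}\le u\le d^{-1/2-2\nu}$. In particular, $u\sqrt d\log d+u^2d=o(d^{-\nu})$. With $u_\pm=u(1\pm d^{-1/2})$, the first inequality in (\ref{cap}) gives
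\begin{equation}\label{pm}
W(1-u_+)\ge e^{\sqrt d/5}/n,\qquad W(1-u_-)\le e^{-\sqrt d/5}/n .
\end{equation}
Call a point typical if its radius is within $\log d$ of $\sqrt d$. By (\ref{supply}), $dP/dQ$ is bounded. A recipient is therefore atypical with probability smaller than any power of $1/d$.

\medskip\noindent\emph{Step 1: a good matching exists.}
Divide the typical radii into shells of width between $1/d$ and $2/d$. Each shell has $Q$-probability at least $\exp(-C\log^2d)$. Join a recipient to a donor if they lie in the same shell and their cosine is at least $1-u_+$.

In a given shell, every recipient has the same expected degree $N$, and $N\ge e^{\sqrt d/6}$ by (\ref{pm}). By (\ref{supply}), every donor in the shell has expected degree at most $(1-c_0)kN$. Since $\log n\le d\log d$, Chernoff's inequality and a union bound show that, with probability tending to one, in every shell all recipient degrees are at least $(1-c_0/2)N$ and all donor degrees are at most $(1-c_0/2)kN$.

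By Hall's theorem, the typical recipients can then be matched along edges, using each donor at most $k$ times. Every edge has
\[
\Delta=(|\bx|-|\bx'|)^2+2|\bx||\bx'|\{1-\cos(\bx,\bx')\}\le2ud+o(d^{-\nu}).
\]
Match the other recipients arbitrarily. The largest squared distance in the data is $O_p(d\log d)$. Hence the optimal matching has average cost at most $2ud+o_p(d^{-\nu})$.

\medskip\noindent\emph{Step 2: most matched pairs have almost minimal cost.}
Call a typical recipient regular if no donor has cosine at least $1-u_-$ with it. By (\ref{pm}), the probability that a recipient is not regular is smaller than any power of $1/d$. For a pair with cosine $\varrho$,
\begin{equation}\label{polar}
\Delta(\bx,\bx')=|\bx|^2(1-\varrho^2)+(|\bx'|-\varrho|\bx|)^2,
\end{equation}
and $\Delta\ge|\bx|^2$ if $\varrho\le0$. For a regular recipient and any donor with $\varrho>0$, the first term of (\ref{polar}) is at least $2ud-o(d^{-\nu})$.

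Together with Step 1 and Markov's inequality, this shows that all but $o_p(n)$ recipients are regular and have cost at most $2ud+d^{-\nu}$. For these pairs, (\ref{polar}) gives
\begin{equation}\label{near}
1-\varrho\le v:=u+d^{-1-\nu},\qquad |\bx'|-|\bx|=o(1).
\end{equation}

\medskip\noindent\emph{Step 3: the regression function varies little.}
Fix a typical radius $s$ and let $\varphi(\xi)=m(s\xi)$. This function is $C\sqrt d$-Lipschitz on the unit sphere. By (\ref{dec}) and (\ref{near}), it suffices to prove the following for each $\zeta>0$, uniformly in $s$. With probability tending to one, no donor direction $\xi'$ with $\xi^\top\xi'\ge1-v$ has $|\varphi(\xi')-\varphi(\xi)|>2\zeta$. As $dP/dQ$ is bounded, we may take the recipient direction $\xi$ to be uniform.

Let $\xi^\perp$ be a uniform unit vector orthogonal to $\xi$. Put $\xi_w=\xi\cos w+\xi^\perp\sin w$ and $\bar\varphi_w(\xi)=E\{\varphi(\xi_w)\mid\xi\}$. For each $w$, the point $\xi_w$ is uniform and its velocity is a uniform unit tangent vector. Hence $E|d\varphi(\xi_w)/dw|\le C\sqrt d/\sqrt{d-1}\le C$. With $w_0=\arccos(1-v)$,
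\begin{equation}\label{lat}
E\sup_{0\le w\le w_0}|\bar\varphi_w(\xi)-\varphi(\xi)|\le Cw_0\to0 .
\end{equation}

Given $\xi$ and $w\le w_0$, the variable $\varphi(\xi_w)$ is a $C(dv)^{1/2}$-Lipschitz function of $\xi^\perp$. By L\'evy's concentration inequality, it differs from $\bar\varphi_w(\xi)$ by more than $\zeta$ with probability at most $2\exp(-c\zeta^2/v)$.

A change of variable in the integral defining $W$ gives $W(1-v)\le(v/u)^{(d-1)/2}W(1-u)$. Moreover,
\[
dv\log(v/u)\le d^{-\nu}(1+C\log d)\to0 .
\]
So the expected number of donors in the cap is at most $\kappa\exp\{o(1/v)\}$. The expected number of those that differ from the corresponding $\bar\varphi_w(\xi)$ by more than $\zeta$ therefore tends to zero. With (\ref{lat}), this completes the proof. \hfill$\square$

\subsection{Proofs of Corollary \ref{cor} and Proposition \ref{prop}}

\begin{proof}[Proof of Corollary \ref{cor}]
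(i) By (\ref{top}), it suffices to show that $\bar y_\psi=E_Qm+o_p(1)$.

In Model C, (\ref{anti}) gives a set $S=\{\psi\ge y\}$ with $Q(S)=1/(k\kappa)+o(1)$. The donors in $S$ differ from the first $\lfloor n/k\rfloor$ in $o_p(n)$ units, so $\bar y_\psi=E_Q(m\mid S)+o_p(1)$. Delete from $\psi$ the terms belonging to the covariates on which $m$ depends. This changes $\psi$ by $O(t)=o(\sigma)$, and so changes $S$ by a set of probability $o(1)$. The new set is independent of $m(\bX)$.

In Model N, condition on the radii of the donors. Since $\ell=o(d)$, all but $o_p(n)$ of the first $\lfloor n/k\rfloor$ have radius $s=\{1+o(1)\}\sqrt d$. Their directions are independent and uniform. By Scheff\'e's lemma, the law of $s\xi_1$ tends to $N(0,1)$ in total variation. The law of large numbers gives the result.

(ii) Let $Z(\bx)$ be $\psi(\bx)$ standardized under $\mu$, and put $m=(1+e^{-Z})^{-1}$. By the central limit theorem, $Z(\bX)$ tends to $N(0,1)$ in law, so $\theta$ and $\bar y_B$ tend to $1/2$. For finite $k$, the limit of $\hat\theta_M$ follows from (\ref{top}). For $k=\infty$, collapse implies that for each fixed $z$ only $o_p(n)$ recipients have a donor with $Z<z$. Hence $E(1-\hat\theta_M)\to0$.
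\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
The calculation is of a kind familiar in source coding \citep{dembo}. First let the recipient $\bX$ have law $Q$. For a donor $\bx'$, put $p=\bX^\top\bx'/(|\bX|\sqrt d)$ and $q=|\bx'|^2/d-p^2$, so that $\Delta/d=(|\bX|/\sqrt d-p)^2+q$. The pairs $(p,q)$ are independent across donors and independent of $\bX$. They satisfy a large deviation principle with speed $d$ and rate
\[
I(p,q)=(p^2+q-1-\log q)/2 .
\]

By Lagrange multipliers and strict convexity, the unique minimizer of $(1-p)^2+q$ subject to $I\le\rho$ is $(1-\alpha,\alpha)$. With probability tending to one, any given open set meeting $\{I<\rho\}$ contains a donor, and any given compact subset of $\{I>\rho\}$ contains none. Since $|\bX|/\sqrt d\to1$, the value $p^*$ of the nearest donor $\bX^*$ tends to $1-\alpha$ in probability. It also converges in $L^2$, because $|\bX^*|\le2|\bX|+|\bx'|$ for any one donor $\bx'$.

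By symmetry, $E(\bX^*\mid\bX)=E(p^*\mid\bX)\sqrt d\,\bX/|\bX|$, and $E(p^*\mid\bX)$ depends only on $|\bX|$. Under $Q$, the variable $\sqrt d\,\beta^\top\bX/|\bX|$ is independent of $|\bX|$ and has second moment one. For a recipient with law $P$, the Cauchy--Schwarz inequality thus gives
\[
\big|E\beta^\top\bX^*-(1-\alpha)E_P\beta^\top\bX\big|\le c_0^{-1}\big\|E(p^*\mid\bX)-(1-\alpha)|\bX|/\sqrt d\big\|_{L^2(Q)}\to0 .
\]
Since $E_Q\bX=0$, this is the assertion.
\end{proof}

\end{document}
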